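\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\Sh}{\widehat{\mathcal{S}}}

\begin{document}
\title{A Short Proof of the Redundancy Bound for Parallel Two-Pass MDL
Context~Tree Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel lossless compression is attractive when splitting the input costs
few bits. The parallel two-pass minimum description length (MDL) algorithm
of Krishnan and Baron cuts a length-$N$ binary input into $B$ equal blocks,
and encodes all of them with one context tree source of depth at most
$\log(N/B)$. Its main guarantee is a pointwise redundancy of at most
$B[\log(N/B)+2]+\frac{|\cl{S}|}{2}[\log(N)+O(1)]$ bits with respect to the
MDL tree $\cl{S}$. We give a short, self-contained proof for the algorithm
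run with $O(\log(N))$-bit arithmetic. One trigonometric identity shows that
quantizing the parameters loses $O(1/N)$ bits per symbol. This replaces both
Rissanen's redundancy formula and the worst case analysis of the quantizer.
The proof has explicit constants, and applies to every input and every tree
within the algorithm's depth limit. We also verify that, with unit-time word
operations and one stream per block, encoding and decoding take $O(N/B)$
time apart from the $O(\log(B))$ latency of the encoder's adder tree.
\end{abstract}

\begin{IEEEkeywords}
Context trees, minimum description length, parallel algorithms, redundancy,
universal compression.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation}

A long input can be compressed $B$ times faster by giving one block of it to
each of $B$ processors. If every processor learns its own model, then the
model is paid for $B$ times. The {\em parallel two-pass minimum description
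length} (PTP-MDL) algorithm of Krishnan and Baron~\cite{KB} pays once. It
pools the statistics of the blocks, describes a single context tree source,
and encodes the blocks in parallel with that source.

The main theorem of~\cite{KB} makes this saving precise: each state of the
tree costs $\frac12\log(N)+O(1)$ bits, and each block costs at most
$\log(N/B)+2$ bits. Our purpose is to prove this theorem briefly and from
first principles.

\subsection{Related work}

The algorithm and its analysis originate in Baron's thesis~\cite{Baron}; see
also~\cite{KBM}. Krishnan and Baron~\cite[Theorem~1]{KB} outline the proof
and refer to pages 107--115 of the thesis for details. Besides the standard
bounds for describing a tree and for arithmetic coding, their outline imports
three results. These are Rissanen's asymptotic formula for the worst case
redundancy~\cite{Rissanen}, a comparison of two-part Bernoulli codes with
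that formula by Baron et al.~\cite{BBM}, and a theorem on pruning in finite
precision~\cite[Theorem~15]{Baron}. We know of no other proof. We did not
have the texts of~\cite{Baron,BBM}, and our account of them
follows~\cite{KB}.

The tools that we use instead are classical. The substitution
$\theta=\sin^2\phi$ is the variance stabilizing transformation of the
binomial distribution. Bounding divergence by the $\chi^2$ distance on a grid
that is finer near the boundary is a known technique; see
Shamir~\cite{Shamir} for such grids in two-part codes, and Tang~\cite{Tang}
for divergence covering. Adler et al.~\cite[Theorems~4 and~5]{ATP} bound the
worst case divergence of other scalar quantizers by a multiple of the inverse
square of the number of bins. Our Lemma~\ref{lem:quant} is a bound of this
kind for the quantizer of PTP-MDL.

Finally, comparing the MDL model with an arbitrary competitor is a standard
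step, as in Barron and Cover~\cite{BC}, and arithmetic coding with a
truncated interval width goes back to Pasco~\cite{Pasco}.

\subsection{Contributions}

We keep the algorithm of~\cite{KB} and its breakdown of the coding length,
and we remove the need for all three imported results. The idea is to charge
approximation errors to {\em symbols}, without determining the worst case
redundancy of a state. Specifically,
({\em i})~a trigonometric identity shows that quantization loses $O(1/N)$
bits per symbol, and hence $O(1)$ bits over an entire tree;
({\em ii})~pruning in fixed point is exact minimization of a slightly
perturbed cost, so no error has to be tracked through the recursion; and
({\em iii})~adding three inequalities then proves the theorem, with explicit
constants, for every binary input and every tree within the depth limit
$D\le\log(N/B)$. We do not recover the fine per-state constant of~\cite{BBM},
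which the theorem does not require.

For completeness we also prove the time bound~\cite[Theorem~2]{KB}. There we
follow the original outline and claim no new idea. We spell out the machine
model, and record the $O(\log(B))$ latency of the adder tree, which that
outline does not charge.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:alg} contains the
algorithm and all proofs, and Section~\ref{sec:conc} concludes.

\section{Data Compression Preliminaries}\label{sec:prelim}

\subsection{Tree sources}

As in~\cite{KB}, the input $x^N=x_1\ldots x_N$ is binary, $B$ divides $N$,
and the depth limit is an integer $D$ with $0\le D\le\log(N/B)$. The decoder
knows $N$, $B$, and $D$. We write $\log$ for the base-2 logarithm and $h$ for
the binary entropy function, with $0\log(0)=0$.

A {\em structure} $\cl{S}$ is the set of leaves, or {\em states}, of a tree
whose root is the empty string and in which each internal node $s$ has the
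two children $0s$ and $1s$. Let $\cl{C}$ be the class of structures of depth
at most $D$. If $\cl{S}\in\cl{C}$, then $|\cl{S}|\le2^D\le N/B$, and every
length-$D$ string has exactly one suffix in $\cl{S}$. A {\em tree source}
attaches a distribution $p(\cdot|s)$ to each state, and assigns $x_i$ the
probability $p(x_i|s)$, where $s$ is the state that is a suffix of
$x_{i-D}\ldots x_{i-1}$.

The {\em natural code}~\cite{WST} visits the tree depth first, and spends one
bit at each node of depth less than $D$ to say whether it is a leaf. It is a
prefix code, and its length satisfies $\nu(\cl{S})\le2|\cl{S}|-1$.

\subsection{Universal data compression}

The {\em maximum likelihood (ML) entropy} $N\widehat{H}_{\cl{S}}$ of $x^N$ is
the minimum of $\sum_i-\log(p(x_i|s))$ over tree sources with structure
$\cl{S}$. The first $D$ symbols may be omitted from this sum or given any
initial context; our results hold either way. If PTP-MDL outputs $l(x^N)$
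bits, then its {\em pointwise redundancy} with respect to (w.r.t.) $\cl{S}$
is
\begin{equation*}
\rho_{\cl{S}}(x^N)\triangleq l(x^N)-N\widehat{H}_{\cl{S}}.
\end{equation*}

\section{PTP-MDL Algorithm}\label{sec:alg}

\subsection{Overview}

{\bf Encoder:}
Each of $B$ {\em parallel units} (PUs) holds a block of $N/B$ consecutive
symbols. In Pass~I, a {\em coordinating unit} (CU) collects symbol counts
from the PUs and chooses a structure $\Sh\in\cl{C}$. It outputs the natural
code of $\Sh$ and one quantized parameter per state. In Pass~II, each PU
copies the first $D$ symbols of its block to the output, and arithmetically
encodes the others with the source just described. We call these other
symbols {\em modeled}.

{\bf Symbol counts:}
For $|s|\le D$, let $n_s^\alpha$ count the modeled symbols, in all blocks,
that equal $\alpha$ and immediately follow $s$. Put $n_s=n_s^0+n_s^1$ and
$\theta_s=n_s^1/n_s$, with $\theta_s=0$ if $n_s=0$. Every $\cl{S}\in\cl{C}$
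satisfies
\begin{equation}\label{eq:counts}
\sum_{s\in\cl{S}}n_s\le N,\qquad
\sum_{s\in\cl{S}}n_sh(\theta_s)\le N\widehat{H}_{\cl{S}}.
\end{equation}
The first bound holds because each modeled symbol has one state. The second
sum is the minimum that defines $N\widehat{H}_{\cl{S}}$ after the terms of
the unmodeled symbols, which are nonnegative, have been deleted.

{\bf Precision:}
Krishnan and Baron work with $\log(N)$-bit arithmetic. We let a number occupy
a constant number of such words. Rounding occurs in the quantizer, the
pruning, and the arithmetic coder, and we account for it in each.

\subsection{Parallel source description}

{\bf Quantizing the parameters:}
The quantizer of~\cite{KB} has
\begin{equation*}
K\triangleq\left\lceil\pi\sqrt{(\ln(2)-3/8)N}\right\rceil
\approx\left\lceil1.772\sqrt N\right\rceil
\end{equation*}
bins of equal mass under Jeffreys' prior. Of this value we use only
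\begin{equation}\label{eq:K}
3N\le K^2\le16N.
\end{equation}
Write $\theta=\sin^2\phi$ with $\phi\in[0,\pi/2]$, and let $\delta=\pi/(4K)$.
Jeffreys' prior is proportional to
$d\theta/\sqrt{\theta(1-\theta)}=2\,d\phi$, so the bins are intervals of
width $2\delta$ in $\phi$. Bin $k\in\{1,\ldots,K\}$ is represented by the
level $r=\sin^2\psi$ at its midpoint $\psi=(2k-1)\delta$. Thus
\begin{equation}\label{eq:Q}
\delta\le\psi\le\frac\pi2-\delta,\qquad|\phi-\psi|\le2\delta,
\end{equation}
even if the bin is chosen from a value of $\phi$ that is in error by up to
$\delta$.\footnote{The formula for the levels is not printed in~\cite{KB},
which refers to~\cite{BBM}. The redundancy proof uses only (\ref{eq:Q}).
Other levels inside the bins, at angular distance at least $c\delta$ from $0$
and $\pi/2$ for a fixed $c>0$, would change only the additive constant in
Theorem~\ref{thm:red}.}

\begin{lemma}\label{lem:quant}
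Let $K\ge1$ and $\delta=\pi/(4K)$. If $\phi,\psi\in[0,\pi/2]$ satisfy
(\ref{eq:Q}), then $\theta=\sin^2\phi$ and $r=\sin^2\psi$ satisfy
\begin{equation*}
-\theta\log(r)-(1-\theta)\log(1-r)\le h(\theta)+\frac{57}{K^2}.
\end{equation*}
\end{lemma}

\begin{proof}
Replacing $(\theta,r)$ by $(1-\theta,1-r)$ if necessary, assume that
$\phi\ge\psi$. Then $\cos\phi\le\cos\psi$. Also
$\sin\phi/\sin\psi\le\phi/\psi\le3$, because $\sin(t)/t$ decreases on
$(0,\pi/2]$. The identity
$\sin^2\phi-\sin^2\psi=\sin(\phi-\psi)\sin(\phi+\psi)$ therefore gives
\begin{equation*}
0\le\frac{\theta-r}{\sqrt{r(1-r)}}
=\sin(\phi-\psi)\left[\frac{\sin\phi}{\sin\psi}
+\frac{\cos\phi}{\cos\psi}\right]\le8\delta.
\end{equation*}
By $\ln(y)\le y-1$,
\begin{equation*}
\theta\ln\frac{\theta}{r}+(1-\theta)\ln\frac{1-\theta}{1-r}
\le\frac{(\theta-r)^2}{r(1-r)}\le\frac{4\pi^2}{K^2}.
\end{equation*}
Divide by $\ln(2)$, and note that $4\pi^2/\ln(2)<57$.
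\end{proof}

Let $r_s$ be the level assigned to $\theta_s$. The ideal two-pass coding
lengths of a state and of a structure are
\begin{align*}
l_s&\triangleq\log(K)-n_s^1\log(r_s)-n_s^0\log(1-r_s),\\
F(\cl{S})&\triangleq\nu(\cl{S})+\sum_{s\in\cl{S}}l_s.
\end{align*}
An {\em MDL structure} is a minimizer of $F$ over $\cl{C}$. Multiplying
Lemma~\ref{lem:quant} by $n_s$ yields
\begin{equation}\label{eq:state}
l_s\le\log(K)+n_sh(\theta_s)+57n_s/K^2.
\end{equation}
By (\ref{eq:counts}) and (\ref{eq:K}), the last terms add up to at most $19$,
however many states there are. Hence every $\cl{S}\in\cl{C}$ satisfies
\begin{equation}\label{eq:one}
F(\cl{S})\le N\widehat{H}_{\cl{S}}+|\cl{S}|\,[\log(K)+2]+18.
\end{equation}

{\bf Choosing the structure:}
The CU stores each $l_s$ as a fixed point number $\tilde l_s$ with
$|\tilde l_s-l_s|\le1/N$, and computes
\begin{equation}\label{eq:prune}
M_s=\begin{cases}
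\tilde l_s,&|s|=D,\\
1+\min\{\tilde l_s,\,M_{0s}+M_{1s}\},&|s|<D.
\end{cases}
\end{equation}
It obtains $\Sh$ by pruning below $s$ whenever $\tilde l_s$ attains the
minimum. Fixed point sums and comparisons are exact, and a subtree rooted at
$s$ is either a leaf or a pair of subtrees. By induction from the leaves,
$\Sh$ thus minimizes $\nu(\cl{S})+\sum_{s\in\cl{S}}\tilde l_s$ over $\cl{C}$.
This cost differs from $F(\cl{S})$ by at most $|\cl{S}|/N\le1$, and so
\begin{equation}\label{eq:two}
F(\Sh)\le F(\cl{S})+2\qquad\text{for all }\cl{S}\in\cl{C}.
\end{equation}

{\bf Coding lengths in Passes I and II:}
An arithmetic encoder keeps an interval $[L,L+A)$, initially $[0,1)$. For a
symbol with distribution $p$, it lays out consecutive subintervals from $L$
with widths $A_\alpha$ such that
\begin{equation*}
2^{-1/N}p(\alpha)A\le A_\alpha\le p(\alpha)A,
\end{equation*}
and keeps the subinterval of the actual symbol. Such widths result from
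rounding $p(\alpha)$, and then the product, down to $\log(N)+O(1)$
significant bits. At the end, the encoder sets
$\ell=\lceil-\log(A)\rceil+1$ and outputs the $\ell$ binary digits of
$V=2^{-\ell}\lceil2^\ell L\rceil$. Since $[V,V+2^{-\ell})\subseteq[L,L+A)$,
this is a prefix code for sequences of a known length. For $m$ symbols with
assigned probabilities $p_1,\ldots,p_m$, we have
$A\ge2^{-m/N}\prod_jp_j$, and therefore
\begin{equation*}
\ell\le-\sum_{j=1}^m\log(p_j)+2+\frac mN.
\end{equation*}

PTP-MDL produces $B+1$ such codewords. One holds the $|\Sh|$ bin indices,
each assigned probability $1/K$, and the others hold the modeled symbols of
the $B$ blocks. Together they contain at most $|\Sh|+N\le2N$ symbols, whose
terms $-\log(p_j)$ add up to $\sum_{s\in\Sh}l_s$. Including the natural code
and the $BD$ copied symbols, we obtain a prefix code for $x^N$ with
\begin{equation}\label{eq:three}
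l(x^N)\le F(\Sh)+BD+2(B+1)+2.
\end{equation}
The main theorem of~\cite{KB} now follows.

\begin{theorem}\label{thm:red}
Let $B$ divide $N$, and let $D\le\log(N/B)$. For every $x^N\in\{0,1\}^N$ and
every structure $\cl{S}$ of depth at most $D$, the PTP-MDL algorithm with the
$O(\log(N))$-bit arithmetic described above satisfies
\begin{equation*}
\rho_{\cl{S}}(x^N)\le B\left[\log\left(\frac NB\right)+2\right]
+\frac{|\cl{S}|}{2}[\log(N)+8]+24.
\end{equation*}
In particular, this holds w.r.t. an MDL structure and w.r.t. the computed
structure $\Sh$.
\end{theorem}

\begin{proof}
Adding (\ref{eq:one}), (\ref{eq:two}), and (\ref{eq:three}) gives
\begin{equation*}
\rho_{\cl{S}}(x^N)\le B(D+2)+|\cl{S}|\,[\log(K)+2]+24,
\end{equation*}
and $\log(K)\le\frac12\log(N)+2$ by (\ref{eq:K}).
\end{proof}

Because $|\cl{S}|\ge1$, the $O(1)$ term in~\cite[Theorem~1]{KB} can be taken
to be $56$ for all $N$, $B$, and $D$. The redundancy analysis is complete,
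and the next three subsections concern running time only.

\subsection{Pass I}\label{sec:passI}

{\bf Machine model:}
We make three assumptions.
\begin{itemize}
\item An operation on $O(\log(N))$-bit numbers takes $O(1)$ time. This
includes the elementary functions needed for $r_s$ and $l_s$, whose
evaluation is also charged $O(1)$ time in~\cite{KB}.
\item The PUs feed the CU through a pipelined binary adder tree, and all of
them can read the CU's tables.
\item The source description and the $B$ block codes travel on separate
streams. Parallel decoding from a single file would need block offsets, which
are counted neither in~\cite{KB} nor here.
\end{itemize}

{\bf Counting and pruning:}
Each PU keeps its last $D$ symbols as an integer, the {\em context index},
with the newest symbol in the most significant position. A shift and an
addition update this index. The PU therefore clears and fills its
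$2^{D+1}\le2N/B$ counters in $O(N/B)$ time. The counters enter the adder tree
one per step, and the totals leave it at the same rate after a latency of
$\lceil\log(B)\rceil$ steps. The CU then evaluates
$n_s^\alpha=n_{0s}^\alpha+n_{1s}^\alpha$ (for $|s|<D$), $r_s$, $\tilde l_s$,
and (\ref{eq:prune}) in $O(1)$ time at each of fewer than $2N/B$ nodes. One
more traversal lists the natural code and the bin indices.

\subsection{Pass II}\label{sec:passII}

{\bf Finding the state:}
The context indices that belong to $s\in\Sh$ form a range of $2^{D-|s|}$
consecutive integers, and these ranges partition $\{0,\ldots,2^D-1\}$. In
$O(N/B)$ time the CU fills a table that maps each index to the probabilities
of its state. A PU then needs one look up per symbol.

{\bf Arithmetic encoding:}
Every probability used is at least
$\min\{1/K,\sin^2\delta\}\ge1/(4K^2)\ge1/(64N)$. In each step, the nonzero
digits of the new widths therefore lie in a {\em window} of $O(\log(N))$
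positions starting at the leading digit of $A$. The same is true of the
offset added to $L$. This offset is $0$ or $A_0$ for a binary symbol, and
$k-1$ times the common width for bin index $k$.

Adding the offset changes $O(1)$ words of $L$, apart from the carry. A carry
passes only through words that consist of ones, and it clears them, while
each addition creates $O(1)$ such words. As for a binary counter~\cite{CLR},
$m$ symbols thus take $O(m)$ time in total. The final $L$ has $O(m)$ words,
so forming $V$ also takes $O(m)$ time.

\subsection{Decoder}

An arithmetic decoder computes the same widths as the encoder and keeps the
difference $V-L\in[0,A)$. This number has no nonzero digit before the window.
Its digits after the window affect neither comparison with an offset nor
subtraction of one. Hence one comparison or division within the window
identifies the next symbol, and one subtraction updates $V-L$, in $O(1)$
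time.

\begin{theorem}\label{thm:time}
Let $B$ divide $N$, and let $D\le\log(N/B)$. In the model of
Section~\ref{sec:passI}, the PTP-MDL decoder takes $O(N/B)$ time. The encoder
takes $O(N/B)$ time apart from the $\lceil\log(B)\rceil$-step latency of the
adder tree.
\end{theorem}

\begin{proof}
Apart from that latency, counting, pruning, and building the table take
$O(N/B)$ time by Sections~\ref{sec:passI} and~\ref{sec:passII}. Each
arithmetic codeword holds at most $N/B$ symbols and is produced by its own
unit, again in $O(N/B)$ time. The decoder reads the natural code and at most
$N/B$ bin indices, and builds the same table. Its $B$ units then decode the
blocks in parallel at $O(1)$ time per symbol.
\end{proof}

If pipelined addition is charged $O(1)$ time per state, as in~\cite{KB}, then
this is Theorem~2 of that paper. If the latency is charged as well, then the
encoder takes $O(N/B+\log(B))$ time, which is $O(N/B)$ when $B\log(B)=O(N)$.

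\subsection{Quantization schemes for better compression}

Krishnan and Baron also propose to requantize after pruning. Suppose that
state $s\in\Sh$ receives a quantizer of the same form with $K_s$ bins, and
that $\sigma$ bits describe these sizes. The derivations of (\ref{eq:state})
and (\ref{eq:three}) apply with $K_s$ in place of $K$, and give
\begin{multline}\label{eq:requant}
\rho_{\Sh}(x^N)\le B(D+2)+\sigma+3\\
+\sum_{s\in\Sh}\left[\log(K_s)+2+\frac{57n_s}{K_s^2}\right].
\end{multline}
For their first scheme, take $K_s=\lceil1.772(N/|\Sh|)^{1/2}\rceil$ and
$\sigma=0$. Then $3N/|\Sh|\le K_s^2\le16N/|\Sh|$, and so
\begin{equation*}
\rho_{\Sh}(x^N)\le B(D+2)
+\frac{|\Sh|}{2}\left[\log\left(\frac{N}{|\Sh|}\right)+46\right]+3.
\end{equation*}
Their second scheme uses a coarse and a fine quantizer of unspecified sizes.
By (\ref{eq:requant}), it obeys the bound of Theorem~\ref{thm:red} w.r.t.
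$\Sh$, with other constants, whenever $K_s=O(\sqrt N)$ and both $\sigma$ and
$\sum_sn_s/K_s^2$ are $O(|\Sh|)$.

\section{Conclusion}\label{sec:conc}

For binary inputs and depth at most $\log(N/B)$, the redundancy bound of
PTP-MDL is the sum of three elementary inequalities, one each for
quantization, pruning, and arithmetic coding. Quantization and rounding
together lose a bounded number of bits over the whole input. The terms that
grow are the costs of what the encoder writes down: a tree, a bin index for
each state, and the beginning and end of each block.

\end{document}
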